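# Equivalent Kernel and Optimal Uniform Convergence Rate of the SNP Density Estimator with Unbounded Support

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that the univariate SNP (semi-nonparametric) density estimator with $K$ Hermite terms and fixed location and scale agrees to first order, uniformly on the real line, with the sinc kernel estimator of bandwidth $K^{-1/2}$. We assume that $K$ grows like a power of the sample size with exponent below $2/3$, that all moments are finite, and that the function approximated by the series has at least two square integrable derivatives. If the estimator has a lower bound term, the density must exceed it by a fixed factor. For suitable $K$ the estimator attains the minimax uniform rate on these Sobolev classes. When undersmoothed, it is asymptotically normal and yields confidence bands on compact intervals where the density is positive. We also obtain a test of the equality of two densities that is rate optimal in the uniform distance.

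Keywords: SNP Density Estimator, Equivalent Kernel, Minimax Rate, Confidence Band, Two-Sample Test

JEL Classification: C12 C14

## 1 Introduction

The semi-nonparametric (SNP) estimator of Gallant and Nychka (1987) fits a squared Hermite series by maximum likelihood. Although it is a standard tool in econometrics, its known rates concern integrated losses. Fenton and Gallant (1996a) give an $L_1$ rate and Coppejans and Gallant (2002) a Hellinger rate. General sieve likelihood theory also works in the Hellinger metric (see Wong and Shen (1995) and Kaji (2026)). Asymptotic normality is available for Euclidean parameters of SNP models (Bierens (2014)) but, to our knowledge, not for the density estimate itself.

Kim (2007) takes up the uniform rate. He truncates the series to a compact interval on which the density is bounded away from zero. For $s\ge3$ derivatives he states the rate $n^{-(s-2)/(2s+2)}$, up to an arbitrarily small power of $n$. He notes that this falls short of the optimal rate $(\ln n/n)^{s/(2s+1)}$, which Stone (1990) obtains for log-splines, and he leaves growing supports aside. Two questions thus remain for the untruncated estimator used in practice. Is it rate optimal in the uniform norm, and what is its limit distribution?

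This paper answers both for the univariate estimator with fixed location and scale. Under the smoothness, moment and growth conditions of Section 2, every global maximizer of the SNP likelihood coincides to first order with the sinc kernel estimator of Davis (1975), uniformly on the real line. This gives a precise form to the resemblance between SNP and kernel estimates reported by Fenton and Gallant (1996b). For suitable $K$, it implies:

- the minimax uniform rate over Sobolev classes, including the logarithmic factor;
- Stone's rate, up to an arbitrarily small power of $n$, if the highest derivative of the density is also bounded;
- pointwise normality and confidence bands where the density is positive.

The difficulty is that the likelihood is not concave. In the tails and near zeros of the density, observations are sparse, the fitted series can change sign between them, and a Taylor expansion is of no use. Since the basis is global, these regions affect the estimate everywhere. Agarwal, Chen, and Sarma (2015) describe the same sign problem for squared band-limited functions. We do not try to find the signs. We prove that the maximized likelihood hardly increases when slightly higher frequencies are admitted, by cutting the sample into blocks and stretching each block. This allows us to localize the first order conditions.

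Several ingredients have precedents. Equivalent kernels go back to Silverman (1984), and Eggermont and LaRiccia (1999) compare a penalized estimator of a root density with kernel estimators. The bandwidth $K^{-1/2}$ is the one suggested by the equiconvergence of linear Hermite and Fourier expansions (Szegő (1975, Chapter 9)). Bounding a global optimum between sums of local ones is familiar from Euclidean optimization problems (Yukich (1998)).

Section 2 presents the equivalence and its consequences. Section 3 applies it to Kim's (2007) problem of comparing two densities, and Section 4 concludes. The remaining proofs are in the Appendix.

## 2 SNP Density Estimator with Unbounded Support

Let $H_1,H_2,\dots$ be the Hermite functions obtained by orthonormalizing $x^{j-1}e^{-x^2/4}$ in $L_2(\mathbb R)$, and let $V_K$ be the span of the first $K$. Fix $\epsilon_0\in[0,1)$ and write $f_u=u^2+\epsilon_0\phi$, where $\phi$ is the standard normal density. The SNP estimator is

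$$
\widehat f=f_{\widehat u},\qquad \widehat u\in\operatorname{argmax}\Big\{\sum_{i=1}^n\ln f_u(x_i):\ u\in V_K,\ \|u\|_2^2=1-\epsilon_0\Big\}. \tag{1}
$$

Any global maximizer may be taken. We impose

**Assumption 2.1** *The $x_i$ are independent copies of $X$, whose density is $f_0=u_0^2+\epsilon_0\phi$, where (i) $\|u_0^{(\kappa)}\|_2\le L$ for an integer $\kappa\ge2$, (ii) $E|X|^j\le m_j<\infty$ for all $j\geq 1$, and (iii) $\epsilon_0\phi\le Lu_0^2$.*

**Assumption 2.2** *$n^{\alpha_1}\le K\le n^{\alpha_2}$ for constants $0<\alpha_1<\alpha_2<2/3$.*

Let $\mathcal P$ be the class of densities in Assumption 2.1. So that it is not degenerate, we take $m_j\ge2\int|x|^j\phi$ and $L$ larger than a constant depending on $\kappa$ and $\epsilon_0$.

For $\kappa\ge2$, conditions (i) and (ii) follow from the weighted derivative and exponential tail conditions of Fenton and Gallant (1996a). Condition (iii) says that $f_0$ exceeds the lower bound term by a fixed factor. It is vacuous when $\epsilon_0=0$, and then $f_0$ may vanish at points or on intervals.

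### 2.1 Uniform Convergence Rate and Limit Distribution

Define the sinc kernel estimator

$$
\widetilde f(x)=\frac1n\sum_{i=1}^nS(x-x_i),\qquad S(y)=\frac{\sin(\sqrt K\,y)}{\pi y}. \tag{2}
$$

Its standard deviation is of order $K^{1/4}n^{-1/2}$ where $f_0>0$, and its bias is $O(K^{1/4-\kappa/2})$. Our main result bounds $\widehat f-\widetilde f$ by terms that are smaller than these by a power of $n$.

**Theorem 2.1** *Suppose Assumptions 2.1 and 2.2 hold. For every $\delta>0$ there is $c>0$ such that*

$$
\sup_{x\in\mathbb R}|\widehat f(x)-\widetilde f(x)|\le n^{-c}K^{1/4}n^{-1/2}+n^{\delta}K^{-\kappa/2} \tag{3}
$$

*with probability $1-O(n^{-A})$ for every $A>0$, uniformly in $f_0\in\mathcal P$ and $K$.*

By a union bound, (3) holds for all $K$ in Assumption 2.2 at once, and hence for any data dependent choice in that range.

**Theorem 2.2** *Suppose Assumptions 2.1 and 2.2 hold, and let $r_n=(\ln n/n)^{(2\kappa-1)/(4\kappa)}$.*

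*(i) We have*

$$
\sup_{f_0\in\mathcal P}E\|\widehat f-f_0\|_\infty\le C\Big(K^{1/4}\sqrt{\ln n/n}+K^{1/4-\kappa/2}\Big), \tag{4}
$$

*which is $O(r_n)$ for $K\asymp(n/\ln n)^{1/\kappa}$.*

*(ii) For large $n$, every estimator has maximal uniform risk at least $cr_n$ over $\mathcal P$, where $c>0$.*

*(iii) If also $\|f_0^{(\kappa)}\|_\infty\le L$ and $K\asymp n^{2/(2\kappa+1)}$, then $E\|\widehat f-f_0\|_\infty=O(n^{-\kappa/(2\kappa+1)+\delta})$ for every $\delta>0$.*

With three derivatives, (iii) gives the exponent $3/7$. The exponent in Kim (2007) for the truncated estimator is $1/8$.

**Theorem 2.3** *Suppose Assumptions 2.1 and 2.2 hold, $f_0$ is fixed, and $K^\kappa/(n\ln n)\to\infty$. If $f_0(x)>0$, then*

$$
(\pi n/\sqrt K)^{1/2}\big(\widehat f(x)-f_0(x)\big)\xrightarrow{d}N(0,f_0(x)).
$$

*If $f_0>0$ on a compact interval $I$ of length $|I|>0$, then for every real $t$,*

$$
\Pr\left(\frac{\pi n}{\sqrt K}\sup_{x\in I}\frac{(\widehat f(x)-f_0(x))^2}{\widehat f(x)}\le\ln\frac{K|I|^2}{3\pi^2}+2t\right)\to\exp(-e^{-t}). \tag{5}
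$$

These results bear on the practice of treating the SNP model as parametric (see Eastwood and Gallant (1991)). For $\epsilon_0=0$, the delta method with the expected information gives the variance $n^{-1}\widehat f(x)\{\sum_{j\le K}H_j(x)^2-\widehat f(x)\}$. Since $\sum_{j\le K}H_j(x)^2\sim\sqrt K/\pi$, Theorem 2.3 justifies the resulting intervals.

The parametric likelihood ratio test of $f_0=\phi$ is different. Lemma B.1 shows that its statistic is $O_p(K^{1/2+\delta})$ under the null and Assumption 2.2. With $\chi^2_{K-1}$ critical values its size therefore tends to zero.

Finally, Assumption 2.1 (iii) cannot simply be dropped. If $\epsilon_0>0$ and $u_0(x)=0$, then $\widehat f(x)\ge f_0(x)>0$ in every sample, which rules out the normal limit.

### 2.2 Derivation of the Equivalent Kernel

An event is *overwhelming* if its probability is $1-O(n^{-A})$ for every $A$. Following Erdős, Knowles, and Yau (2013), we write $a\prec b$ if $\{a\le n^\eta b\}$ is overwhelming for every $\eta>0$. Such bounds are uniform in $f_0$ and $K$. Assumptions 2.1 and 2.2 are in force in all lemmas. Put

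$$
\Omega=\sqrt K,\qquad\sigma_n=\sqrt{\Omega/n},\qquad\rho_n=\sigma_n+\Omega^{-\kappa}.
$$

Let $\mathcal B(\Lambda)$ be the space of real $L_2$ functions whose Fourier transform vanishes outside $[-\Lambda,\Lambda]$. Appendix A shows that $V_K$ behaves like $\mathcal B(\Omega)$ on the range of the data.

To remove the singularity of the logarithm, let $b=\epsilon_0\phi+n^{-20}$, $p_u=u^2+b$ and $p_0=p_{u_0}$. For an interval $J$ define

$$
Q_J(u)=\sum_{x_i\in J}\ln\frac{p_u(x_i)}{p_0(x_i)}-n\int_J(u^2-u_0^2),\qquad Q=Q_{\mathbb R}. \tag{6}
$$

Let $\overline u$ maximize $Q$ over $V_K$ with no norm constraint. The first order condition in the direction $\overline u$ gives $\|\overline u\|_2\le1$. Direct differentiation gives

$$
\Big|\frac{d^2}{dt^2}Q(u+tv)\Big|\le2\sum_i\frac{v(x_i)^2}{p_{u+tv}(x_i)}+2n\|v\|_2^2. \tag{7}
$$

This is at most $10n$ when $v=u$, $\|u\|_2\le1$ and $|t|\le1/2$.

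Fix $\gamma>0$ so small that $M=\lceil n^\gamma\rceil$ satisfies, for large $n$,

$$
M^{20}\le\Omega,\qquad\Omega\rho_n\le M^{-2}. \tag{8}
$$

This is possible because $\Omega\rho_n\le n^{3\alpha_2/4-1/2}+n^{-\alpha_1/2}$. We compare the SNP model with the slightly richer model

$$
\mathcal V=\{v\in\mathcal B(\Omega+\Omega/(4M)):\ \|v\|_2\le2\}.
$$

The first lemma collects preliminary bounds.

**Lemma 2.1** *(i) With overwhelming probability, $\min_i\widehat f(x_i)\ge n^{-6}/2$ and $Q(\widehat u)\ge Q(u)-1$ for all $u$ admissible in (1). (ii) For $u=\widehat u$ and $u=\overline u$,*

$$
\sup_{\mathcal V}Q-Q(u)\prec n\rho_n^2,\qquad\big\||u|-|u_0|\big\|_2\prec\rho_n,\qquad\big\||u|-|u_0|\big\|_\infty\prec\sqrt\Omega\,\rho_n.
$$

The second is the key step. It improves the stochastic part of the likelihood gap by a power of $n$.

**Lemma 2.2** *With $C_0=20\kappa+6$,*

$$
\sup_{\mathcal V}Q-Q(\overline u)\prec n\big(M^{-1}\sigma_n^2+M^{C_0}\Omega^{-2\kappa}\big).
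$$

The third turns a small gap into a uniform bound.

**Lemma 2.3** *Let $u=\widehat u$ or $u=\overline u$. Suppose $\sup_{\mathcal V}Q-Q(u)\prec n\Delta^2$ for a nonrandom $\Delta\in[n^{-1/2}+\Omega^{-\kappa},\rho_n]$. Then for each fixed $\beta\in(0,\gamma]$,*

$$
\|f_u-\widetilde f\|_\infty+\Big|\int f_u-1\Big|\prec n^\beta\Delta+n^{-\beta/2}\rho_n.
$$

To obtain Theorem 2.1 we apply Lemma 2.3 twice. By Lemmas 2.1 and 2.2, it applies to $\overline u$ with $\Delta_1=\min\{\rho_n,M^{-1/2}\sigma_n+M^{C_0}\Omega^{-\kappa}\}$. Taking $\beta=\gamma/3$, and using Lemma 2.1 (ii) again, we get

$$
\big|\|\overline u\|_2^2-(1-\epsilon_0)\big|\prec\Delta_2:=\min\{\rho_n,\ M^{-1/6}\sigma_n+M^{C_0+1}\Omega^{-\kappa}\}.
$$

Thus $(1+t)\overline u$ is admissible in (1) for some $|t|\prec\Delta_2$. Since $\overline u$ is a stationary point, (7) and Lemma 2.1 (i) give $Q(\widehat u)\ge Q(\overline u)-5nt^2-1$. Hence Lemma 2.3 applies to $\widehat u$ with $\Delta=\Delta_2$. Taking $\beta=\gamma/9$ yields

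$$
\|\widehat f-\widetilde f\|_\infty\prec M^{-1/18}\sigma_n+M^{C_0+2}\Omega^{-\kappa}.
$$

Theorem 2.1 follows with $\gamma<\delta/(C_0+2)$ and $c=\gamma/20$.

## 3 Comparison of Densities Using the Uniform Distance

Suppose we have independent samples of size $n$ from $f_0,g_0\in\mathcal P$ and wish to test $H_0:f_0=g_0$. Let $\widehat f$ and $\widehat g$ be the SNP estimators with the same $K$. Kim (2007) uses a trimmed symmetric Kullback-Leibler statistic for densities bounded away from zero on a common compact support. Theorem 2.1 lets us compare the estimates on the whole line.

### 3.1 Test Statistic and Critical Value

Define

$$
\widehat\tau=(\pi n/\sqrt K)^{1/2}\sup_{x\in\mathbb R}|\widehat f(x)-\widehat g(x)|.
$$

Let $Z$ be a centered stationary Gaussian process with covariance $\sin t/t$, independent of the data. Let $\widehat C_\alpha$ be the $1-\alpha$ quantile, given the data, of

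$$
\sup_{|x|\le n}\big(\widehat f(x)+\widehat g(x)\big)^{1/2}|Z(\sqrt K\,x)|. \tag{9}
$$

We reject $H_0$ when $\widehat\tau>\widehat C_\alpha$.

### 3.2 Size and Power

**Theorem 3.1** *Suppose $f_0,g_0\in\mathcal P$, $0<\alpha<1$, and Assumption 2.2 holds with $\alpha_1>2/(2\kappa+1)$.*

*(i) For fixed $f_0=g_0$, the rejection probability tends to $\alpha$.*

*(ii) If $K\asymp(n/\ln n)^{1/\kappa}$, there is $C$ such that the rejection probability tends to one uniformly over pairs with $\|f_0-g_0\|_\infty\ge Cr_n$.*

*(iii) There is $c>0$ such that every test of asymptotic level $\alpha$ has power at most $\alpha+o(1)$ against some sequence of pairs with $\|f_0-g_0\|_\infty\ge cr_n$.*

The $K$ that is optimal for estimation is admissible here, because the two biases cancel under the null.

## 4 Conclusion

Under Assumptions 2.1 and 2.2, the untruncated SNP estimator is to first order a kernel estimator with bandwidth $K^{-1/2}$. It needs no truncation or trimming to attain the minimax uniform rate on the Sobolev classes considered here, and it has the limit distributions of the sinc estimator. The results concern global maximizers in one dimension, with fixed location and scale and all moments finite. We have not determined the exact factor hidden in $n^\delta$ in Theorem 2.2 (iii).

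# Appendix

## A Relationship Between $V_K$ and $\mathcal B(\Lambda)$

Below, $C$ and $c$ are positive constants free of $n$, $K$ and $f_0$, and $C_k$ may also depend on $k$. The law of $X$ is $P$, and $nP_n$ is the counting measure of the sample. A term is $O_\prec(a)$ if its absolute value is $\prec a$, and *negligible* if it is $O_\prec(n^{-A})$ for every $A$. A bound that is uniform over polynomially many nonrandom choices holds for all of them at once.

By Assumption 2.1 (ii) there is $R\to\infty$ with $R\prec1$ and $P(|X|>R)$ negligible. We may therefore assume that all observations lie in $[-R,R]$. Let $\mathcal X=[-R-1,R+1]$. Let $\chi_R:\mathbb R\to[0,1]$ equal one on $[-R,R]$, vanish outside $\mathcal X$, and satisfy $|\chi_R^{(k)}|\le C_k$.

Let $\Pi_\Lambda$ be the orthogonal projection on $\mathcal B(\Lambda)$, so that $\Pi_\Omega v=S*v$. Plancherel's theorem and the inequality $\|w\|_\infty^2\le\|w\|_2\|w'\|_2$ give

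$$
\|(u_0-\Pi_\Lambda u_0)^{(j)}\|_2\le L\Lambda^{j-\kappa}\ \ (j=0,1),\qquad\|u_0-\Pi_\Lambda u_0\|_\infty\le L\Lambda^{1/2-\kappa}. \tag{10}
$$

They also show that $u_0$ and all $\Pi_\Lambda u_0$ are uniformly bounded and Lipschitz. In particular $u_0$ is negligible outside $[-R,R]$. We put $u_1=\Pi_{\Omega/2}u_0$.

We say that $v$ *has band* $\Lambda$ if $\|v\|_2+\|v'\|_2\le n^C$ and $\|v-\Pi_\Lambda v\|_2$ is negligible. Then $\|v-\Pi_\Lambda v\|_\infty$ is negligible too.

**Lemma A.1** *Let $\eta>0$.*

*(i) Suppose $v\in\mathcal B(\Lambda)$ and $\|\chi^{(k)}\|_\infty\le C_kd^{-k}$ for all $k\ge0$, where $\|v\|_2,\Lambda,1/d\le n^C$. Then $\chi v$ has band $\Lambda+n^\eta/d$.*

*(ii) Every $u\in V_K$ with $\|u\|_2\le n^C$ has band $\Omega+n^\eta$.*

*(iii) If $v$ vanishes outside $\mathcal X$ and has band $\Omega-2$, it differs negligibly, in $L_2$ and uniformly, from its projection on $V_K$.*

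**Proof.** (i) Convolve $\chi$ with a rescaled Schwartz kernel whose Fourier transform equals one near zero and vanishes outside $[-n^\eta/d,n^\eta/d]$. By Taylor's formula this changes $\chi$ by at most $C_kn^{-\eta k}$, for every $k$. The product of the result with $v$ lies in $\mathcal B(\Lambda+n^\eta/d)$.

(ii) We use the classical facts that $|H_j|\le1$, that the Fourier transform of $H_j$ has modulus $2\sqrt\pi|H_j(2\xi)|$, and that

$$
H_j''+\lambda_j^2H_j=\tfrac14x^2H_j,\qquad\lambda_j^2=j-\tfrac12. \tag{11}
$$

From (11), $\|u'\|_2\le\Omega\|u\|_2$ on $V_K$. For $j\le K$ and $|x|\ge2\Omega+2$ we have $x^2/4-\lambda_j^2\ge1$, so the maximum principle gives $|H_j(x)|\le e^{2\Omega+2-|x|}$. Passing to Fourier transforms proves the claim.

(iii) Multiply the Fourier transform of $v$ by a cutoff with bounded derivatives that is one for $|\xi|\le\Omega-2$ and zero for $|\xi|\ge\Omega-1$. Call the product $w_0$. The support condition gives $|w_0^{(k)}|\le C_kn^CR^k$. Fix $j>K$, put

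$$
w_{k+1}=-\tfrac14\big(w_k/(\lambda_j^2-\xi^2)\big)'',
$$

and let $v_k$ be the inverse transform of $w_k$. Then $\|v-v_0\|_2$ is negligible, and by (11) the integral $\int v_kH_j$ does not depend on $k$.

For $|\xi|\le\Omega-1$, the function $(\lambda_j^2-\xi^2)^{-1}$ and each of its derivatives are $O(1/\lambda_j)$. Hence $|\int v_0H_j|\le C_kn^C(R^2/\lambda_j)^k$. Summing the squares over $j>K$ with $k$ large proves the $L_2$ claim. The uniform claim follows because the derivatives have polynomially bounded $L_2$ norms. ■

## B Uniform Bounds for the Log Likelihood

The results of this section also hold when the sample is a Poisson process of intensity $nf_0$. Let

$$
\mathcal U=\{u\in\mathcal B(2\Omega):\|u\|_2\le n\},\qquad D_J(u)=n\int_J(|u|-|u_0|)^2.
$$

Since $|\partial\ln(u^2+b)/\partial u|\le n^{10}$, changing $u\in\mathcal U$ by $n^{-20}$, in $L_2$ and uniformly, changes $Q_J$ and $D_J$ by $o(1)$. We may thus apply the bounds below to functions of band $2\Omega$ and norm at most $n$.

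Each $u\in\mathcal U$ satisfies $\|u^{(k)}\|_\infty\le n^2(2\Omega)^k$. Let $J\subset\mathcal X$ be a nonrandom interval with $N=\Omega|J|\ge1$. Use Taylor polynomials of degree $O(\ln n)$ on cells of length $1/\Omega$ and round their coefficients. This shows that, for each $A$, the restrictions of $\mathcal U$ to $J$ have an $n^{-A}$-net of log cardinality $\prec N$.

Now let $\psi_u$, indexed by a subset of $\mathcal U$, be nonrandom functions with $\|\psi_u-\psi_v\|_\infty\le n^C\sup_J|u-v|$. Bernstein's inequality on the net gives, simultaneously in $u$,

$$
n|(P_n-P)\psi_u|\prec(Nn\,P\psi_u^2)^{1/2}+N\|\psi_u\|_\infty+n^{-3}. \tag{12}
$$

For a single function, (12) holds with $N=1$.

**Lemma B.1** *Let $J$ and $N$ be as above, or let $J=\mathbb R$ and $N=\Omega$. Simultaneously for all $u\in\mathcal U$,*

$$
Q_J(u)+cD_J(u)\prec N,\qquad-Q_J(u)\prec D_J(u)+N.
$$

**Proof.** First let $J\subset\mathcal X$. Put $q=p_u/p_0$ and $\Theta(q)=q-1-\ln q$. Since $n^{-C}\le q\le n^C$,

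$$
(\sqrt q-1)^2\le\Theta(q),\qquad\Theta(q)+\ln^2q\prec(\sqrt q-1)^2. \tag{13}
$$

Assumption 2.1 (iii) gives $\sqrt{f_u}+\sqrt{f_0}\le C(|u|+|u_0|)$, and so $|\sqrt{f_u}-\sqrt{f_0}|\ge c\,||u|-|u_0||$. As $|\sqrt{p_u}-\sqrt{f_u}|\le n^{-10}$, we get

$$
cD_J(u)-n^{-1}\le n\int_J(\sqrt q-1)^2p_0\le D_J(u). \tag{14}
$$

Moreover,

$$
Q_J(u)=n(P_n-P)(1_J\ln q)-n\int_J\Theta(q)p_0+o(1). \tag{15}
$$

By (12)–(14), the first term is $O_\prec(\sqrt{ND_J(u)}+N)$, and both claims follow. For $J=\mathbb R$, note that $Q(u)-Q_{\mathcal X}(u)$ differs negligibly from $-n\int_{\mathcal X^c}u^2$, and that $\int_{\mathcal X^c}u_0^2$ is negligible. ■

**Lemma B.2** *For $u,v\in\mathcal U$ and any interval $J$ with $|J|\ge1/\Omega$,*

$$
\sup_J\big||u|-|v|\big|\prec\Big(\Omega\int_J(|u|-|v|)^2\Big)^{1/2}+n^{-10}.
$$

**Proof.** Fix $\eta>0$ and a subinterval $J'$ of length $n^{-\eta}/\Omega$. On $J'$, the functions $u\pm v$ are within $n^{-11}$ of polynomials whose degree depends only on $\eta$.

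On at least three quarters of $J'$, $||u|-|v||$ is at most twice its root mean square over $J'$. At each point it equals $|u-v|$ or $|u+v|$. So for one sign $s$, the same bound holds for $|u-sv|$ on at least a quarter of $J'$.

By the Remez inequality, the supremum of a polynomial of bounded degree over $J'$ is at most a constant times its supremum over such a set. Finally, $||u|-|v||\le|u-sv|$ everywhere. ■

## C Proof of Lemma 2.1

(i) Projecting $2\chi_R$ on $V_K$ gives, by Lemma A.1 (iii), a $v\in V_K$ with $v\ge1$ on $[-R,R]$ and $\|v\|_2\prec1$. Let $u$ be admissible in (1) and let $t$ be a Cauchy variable with scale $n^{-3}$. Rescaling $u+tv$ to the required norm gives a density that is at least $f_{u+tv}/(1+C|t|\|v\|_2)^2$. Hence

$$
\sum_i\ln\widehat f(x_i)\ge\sum_i\ln f_{u+tv}(x_i)-2n\ln(1+C|t|\|v\|_2).
$$

Take expectations over $t$. Since $\ln(1+z)\le\sqrt z$, the last term has expectation $o(1)$. The Poisson integral formula gives, at each observation,

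$$
E_t\ln f_{u+tv}=\ln\big(u^2+(\sqrt{\epsilon_0\phi}+n^{-3}|v|)^2\big)\ge\ln(f_u+n^{-6}).
$$

Therefore $\sum_i\ln\widehat f(x_i)\ge\sum_i\ln(f_u(x_i)+n^{-6})-1$. This implies $Q(\widehat u)\ge Q(u)-1$. Taking $u=\widehat u$ gives $\widehat f(x_i)\ge n^{-6}/2$.

(ii) Project $\chi_Ru_1$ on $V_K$ and normalize it. By Lemma A.1 and (10), this gives an admissible function within $C\Omega^{-\kappa}$ of $u_0$ in $L_2$. By Lemma B.1 and part (i), $-Q(u)\prec n\rho_n^2$ for $u=\widehat u$ and $u=\overline u$. Lemma B.1 then gives $D_{\mathbb R}(u)\prec n\rho_n^2$, and also $\sup_{\mathcal V}Q\prec\Omega$. The uniform bound follows from Lemma B.2 with $v=u_1$ and from (10). ■

## D Proof of Lemma 2.2

We may take the sample to be a Poisson process of intensity $nf_0$. Indeed, this process has exactly $n$ points with probability at least $cn^{-1/2}$, and it is then an i.i.d. sample. Put

$$
\Lambda_\pm=\Omega\pm\frac{\Omega}{4M},\qquad N=M^6,\qquad l=\frac N\Omega,\qquad u_*=\Pi_{\Omega/M^{10}}u_0.
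$$

By (10), $n\|u_0-u_*\|_2^2\le L^2M^{20\kappa}n\Omega^{-2\kappa}$, which is within the error allowed by the lemma. Cover $[-R,R]$ by consecutive *blocks* $J\subset\mathcal X$ of length $l$, arranged in runs of $M^3$ blocks. There are $\prec\Omega/N$ blocks.

**Step 1: Reduction to blocks.** Let $\mathcal D_J$ consist of the continuous functions $v$ such that

- $v=u_*$ to the left of $J$, and $v=su_*$ to the right of $J$ for a sign $s$;
- $\|v\|_2\le10$, and $v-\Pi_{\Lambda_-}v$ is at most $n^{-30}$ in $L_2$ and uniformly.

Define $A_J=\sup_{\mathcal V}Q_J$ and $B_J=\sup_{\mathcal D_J}Q_J$. Clearly $\sup_{\mathcal V}Q\le\sum_JA_J+o(1)$.

Number the blocks from left to right and take $v_j\in\mathcal D_{J_j}$ with signs $s_j$. The function

$$
v=u_*+\sum_j(s_1\cdots s_{j-1})(v_j-u_*)
$$

equals $\pm v_j$ on $J_j$ and $\pm u_*$ outside the blocks. It is within $n^{-29}$ of $\Pi_{\Lambda_-}v$. Multiplication by $\chi_R$ does not decrease $Q$, and $\chi_R\Pi_{\Lambda_-}v$ is negligibly close to $V_K$ by Lemma A.1. Consequently

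$$
\sup_{\mathcal V}Q-\sup_{V_K}Q\le\sum_J(A_J-B_J)+2n\|u_0-u_*\|_2^2+1. \tag{16}
$$

**Step 2: Exceptional blocks.** Since $u_*\in\mathcal D_J$, Lemma B.1 gives

$$
A_J-B_J\le A_J-Q_J(u_*)\prec N+D_J(u_*),
$$

and $\sum_JD_J(u_*)\le n\|u_0-u_*\|_2^2$. We set aside three kinds of blocks.

(a) Blocks with $\sup_J|u_0-u_*|>\sigma_n/M^3$. Any $w$ satisfies $\sum_J\sup_Jw^2\le2\|w\|_2^2/l+2l\|w'\|_2^2$. By (10), there are thus at most $CM^{20\kappa}n\Omega^{-2\kappa}$ such blocks. They contribute $\prec M^{C_0}n\Omega^{-2\kappa}$ to (16).

(b) Remaining blocks with $\sup_J|u_*|\le\sigma_n/M$. On them $f_0\le C\sigma_n^2/M^2$, so together they contain $\prec\Omega/M^2$ observations. Each logarithm in (6) is $O(\ln n)$, and $n\int(u_0^2+u_*^2)\prec\Omega/M^2$ over their union. They contribute $\prec\Omega/M^2$.

(c) Blocks near a zero. On the complex disc of radius $2M^3l$ about the center of a run, the $k$th Taylor term of $u_*$ is at most $C(2/M)^k$. So $u_*$ is within $n^{-10}$ of a polynomial of bounded degree there. We set aside the remaining blocks of the run whose center $y_J$ is within $M^2l$ of a root of this polynomial. (If the polynomial is zero, no blocks remain.) These are a fraction $O(1/M)$ of all blocks and contribute $\prec\Omega/M$.

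Call the other blocks *regular*. Fix one, and put $a=|u_*(y_J)|$ and $\zeta=\sigma_n/(M^3a)$. Factoring the polynomial shows that $a\ge\sigma_n/(2M)$ and

$$
\Big|\frac{u_*(z)}{u_*(y_J)}-1\Big|\le\frac C{M^2}\ \ (z\in\mathbb C,\ |z-y_J|\le l),\qquad\sup_J\Big|\frac{u_0}{u_*}-1\Big|\le C\zeta\le\frac C{M^2}. \tag{17}
$$

Also $\ln\phi$ varies by at most $(R+1)l\le M^{-2}$ on $J$. Thus each of $b$, $f_0$, $p_0$ and $p_{u_*}$ varies on $J$ by a factor $1+O(M^{-2})$, and the last three are of order $a^2$. Furthermore

$$
D_J(u_*)\le1,\qquad n\zeta^2\int_Jp_0\le C. \tag{18}
$$

**Step 3: Fixing the ends of a regular block.** Choose $u\in\mathcal V$, from a fixed countable dense subset, with $Q_J(u)\ge A_J-1$. Since $u_*\in\mathcal V$, Lemma B.1 gives $D_J(u)\prec N$.

At each end of $J$, divide the points at distance between $l/M$ and $2l/M$ from that end into $M^3$ windows of length $w=M^2/\Omega$. At each end choose a window $W$ with $D_W(u)\prec M^3$. By Lemma B.2 and (18),

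$$
m:=\sup_W\big||u|-|u_*|\big|\prec M^{3/2}\sigma_n.
$$

There is a sign $s$ with $\sup_W|u-su_*|\le Cm$. If $m<a/2$, this holds because $u$ has no zero in $W$. Otherwise $|u_*|\le4m$ on $W$ and either sign will do. Replacing $u$ by $-u$ if necessary, let the sign be $+1$ at the left window and $s$ at the right one.

Let $J_0$ be the interval between the two windows. Take a smooth partition of unity $\chi_-+\chi_0+\chi_+=1$ with $k$th derivatives bounded by $C_kw^{-k}$. It passes from $\chi_-=1$ to $\chi_0=1$ across the left window, and from $\chi_0=1$ to $\chi_+=1$ across the right one. Define

$$
\Gamma=\chi_-+\chi_0\,u/u_*+s\chi_+,\qquad u^\sharp=u_*\Gamma.
$$

Then $u^\sharp$ has band $2\Omega$, equals $u$ on $J_0$, and satisfies

$$
D_{J\setminus J_0}(u^\sharp)\prec1+nwM^3\sigma_n^2\prec N/M.
$$

Let $T(y)=y_J+(1+1/M)(y-y_J)$. The interval $J'=T^{-1}J$ contains both windows. Apply the first bound of Lemma B.1 to $u$ on the two components of $J\setminus J_0$. Apply the second to $u^\sharp$ on the two components of $J'\setminus J_0$. These intervals have length at most $2l/M$ and belong to a nonrandom family of polynomial size. We obtain

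$$
A_J-Q_{J'}(u^\sharp)\prec N/M,\qquad D_J(u^\sharp)\prec N. \tag{19}
$$

**Step 4: Stretching the function.** Put $v=u_*\cdot(\Gamma\circ T^{-1})$, that is,

$$
v=\big[(\chi_-+s\chi_+)\circ T^{-1}\big]u_*+\big[u_*\cdot(\chi_0/u_*)\circ T^{-1}\big](u\circ T^{-1}).
$$

By (17) and Cauchy's estimates, both brackets have $k$th derivatives bounded by $C_kw^{-k}$. Stretching lowers frequencies, so $u\circ T^{-1}\in\mathcal B(\Lambda_+/(1+1/M))\subset\mathcal B(\Omega-\Omega/(2M))$. By Lemma A.1 (i) with $\eta<\gamma$, $v$ has band $\Lambda_-$. As $|v|\le|u_*|+2|u\circ T^{-1}|$, it follows that $v\in\mathcal D_J$.

On $J'$ put $q=p_{u^\sharp}/p_0$, $\widetilde q=(p_v/p_0)\circ T$ and $\psi=\ln(\widetilde q/q)$. Fix $y\in J'$, and let $\theta=b/p_{u_*}$ and $G(t)=t+(1-t)\Gamma(y)^2$. By (17),

$$
q(y)=G(\theta(y))e^{O(\zeta)},\qquad\widetilde q(y)=G(\theta(Ty))e^{O(\zeta)}.
$$

On $J$ we have $\theta\le1-c$ by Assumption 2.1 (iii), and $\ln\theta$ varies by $O(1/M)$. For $0<t\le1-c$, we have $G\ge t$ and $|G-1|\asymp|\Gamma(y)^2-1|$, and

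$$
\Big|\frac{d\ln G}{d\ln t}\Big|=\frac{t|1-G|}{(1-t)G}\le C\min\{1,|G-1|\}.
$$

Therefore $|\psi|\le CM^{-1}\min\{1,|q-1|\}+C\zeta$. Since the derivative of $t\mapsto\Theta(qe^t)$ is $qe^t-1$, we also get

$$
|\Theta(\widetilde q)-\Theta(q)|\le C|\psi|(|q-1|+|\psi|)\le CM^{-1}(\sqrt q-1)^2+CM\zeta^2.
$$

With (14), (18) and (19), these give

$$
\|\psi\|_\infty\le\frac CM,\qquad n\int_{J'}\psi^2p_0\prec\frac N{M^2},\qquad n\int_{J'}|\Theta(\widetilde q)-\Theta(q)|p_0\prec\frac NM. \tag{20}
$$

**Step 5: Stretching the sample.** The points $T(x_i)$ with $x_i\in J'$ form a Poisson process on $J$ of intensity $\nu_1=n(f_0\circ T^{-1})/(1+1/M)$. Since $f_0$ varies only by a factor $1+O(M^{-2})$, the difference $\nu_2=nf_0-\nu_1$ satisfies $0\le\nu_2\le Cnf_0/M$.

Add an independent Poisson process of intensity $\nu_2$. The union has the same law as the original sample on $J$. Let $Q_J'$ and $B_J'$ be computed from it. As in (15), and because $f_0/p_0=1+O(n^{-19})$ on $J$,

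$$
Q_J'(v)=\Big[n(P_n-P)(1_{J'}\ln\widetilde q)-n\int_{J'}\Theta(\widetilde q)p_0\Big]+\Big[\Xi-\int_J\Theta(p_v/p_0)\nu_2\Big]+o(1).
$$

Here $\Xi$ is the centered sum of $\ln(p_v/p_0)$ over the added points.

For each choice of windows and sign, $\psi$ is a Lipschitz function of $u$ with a polynomial constant, so (12) applies to it. By (15) and (20), the first bracket is $Q_{J'}(u^\sharp)+O_\prec(N/M)$.

The integral in the second bracket is at most $CM^{-1}n\int_{J'}\Theta(\widetilde q)p_0\prec N/M$. Conditionally on the original sample, Bernstein's inequality and (13) give $|\Xi|\prec\sqrt{N/M}$. Since $v\in\mathcal D_J$, (19) now yields

$$
A_J-B_J'\prec N/M,\qquad\text{where }B_J'\text{ has the same law as }B_J. \tag{21}
$$

**Step 6: Summation.** Fix $\eta>0$, and let a bar denote truncation to $[-n^\eta N,n^\eta N]$. By Lemma B.1 and (18), with overwhelming probability $A_J\le\overline A_J$ and $B_J\ge\overline B_J$ for all regular blocks. Truncation is monotone and 1-Lipschitz, so (21) gives $E(\overline A_J-\overline B_J)\prec N/M$.

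The variables $\overline A_J-\overline B_J$ are independent, since each depends only on the sample in $J$. Hoeffding's inequality and (8) give

$$
\sum_{J\text{ regular}}(A_J-B_J)\prec\Omega/M+n^\eta\sqrt{N\Omega}\prec n^\eta\,\Omega/M.
$$

As $\eta$ is arbitrary and $\Omega=n\sigma_n^2$, the lemma follows from (16) and Step 2. ■

## E Proof of Lemma 2.3

For $|x|>n^2$ we have $|\widetilde f(x)|\le n^{-2}$ and, by Lemma 2.1, $f_u(x)\prec\Omega\rho_n^2\le n^{-\beta}\rho_n$. Both functions have polynomial Lipschitz constants. Passing to a grid, it suffices to treat a nonrandom $x$, with bounds uniform in $x$.

Put $a=|u_0(x)|$ and $f_1=u_1^2+\epsilon_0\phi$, which has band $\Omega$. Consider a kernel with $|k(y)|\le C\min\{\lambda,1/|y|\}$, where $1\le\lambda\le\Omega$. Since

$$
|u_0(y)|+|u_1(y)|\le2a+C\min\{1,|x-y|\}+C\Omega^{-3/2},
$$

we have $\int k(x-y)^2(u_0^2+u_1^2)(y)\,dy\le C(a^2\lambda+1)$. Apply Bernstein's inequality to $k*(P_n-P)$, using $f_0\le Cu_0^2$. Apply the Cauchy-Schwarz inequality and (10) to $k*(u_0^2-u_1^2)$. This gives

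$$
|k*P_n(x)-k*f_1(x)|\prec(a\sqrt\lambda+1)(n^{-1/2}+\Omega^{-\kappa})\le(a\sqrt\lambda+1)\Delta. \tag{22}
$$

**Case 1: $a\le n^{-\beta}\Omega^{-1/2}$.** By (22) with $k=S$, we have $|\widetilde f(x)-f_1(x)|\prec\Delta$. By Lemma 2.1, (8) and (10),

$$
|f_u(x)-f_1(x)|\prec a\sqrt\Omega\,\rho_n+\Omega\rho_n^2\le2n^{-\beta}\rho_n.
$$

This proves the bound at $x$.

**Case 2: $a>n^{-\beta}\Omega^{-1/2}$.** Now $|x|\le R$. Put

$$
d=an^{-\beta},\qquad I=[x-d,x+d],\qquad\omega=n^\beta/d.
$$

By (8), $cn^{2\beta}\le\omega\le\Omega/(12M)$, $\Omega d\ge1$, and $\sqrt\Omega\,\rho_n\le n^{-\beta}a$. So $|u_0|$, $|u_1|$ and $|u|$ are all $a(1+o(1))$ on $I$. After changing signs we may assume that the three functions are positive there. Then $p_u\asymp f_0\asymp a^2$ on $I$, and $h=u-u_1$ satisfies

$$
\int_Ih^2\prec\rho_n^2,\qquad\sup_I|h|\prec\sqrt\Omega\,\rho_n. \tag{23}
$$

Take a smooth even $\chi$ supported in $[-1,1]$ with $\chi(0)=1$, and define

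$$
k_\pm(y)=\chi(y/d)\,\frac{\sin((\Omega\pm2\omega)y)}{\pi y},\qquad v_\pm=k_\pm(x-\cdot).
$$

By Lemma A.1, $v_+$ has band $\Omega+3\omega$, while $v_-$ has band $\Omega-\omega$ and is negligibly close to $V_K$. Both $|k_+-k_-|$ and $|k_+-S|$ are at most $C\min\{\omega,1/|y|\}$.

Since $\omega d=n^\beta$, the Fourier transform of $k_+$ differs negligibly from one on $[-\Omega-\omega,\Omega+\omega]$. So convolution with $k_+$ reproduces $f_1$, $h$ and constants up to negligible errors.

*Step 1: The score is small.* Let $\mathcal S(v)=P_n(uv/p_u)-\int uv$, so that $2n\mathcal S(v)$ is the derivative of $Q(u+tv)$ at $t=0$. Suppose that, for $|t|\le\Delta/z$, the function $u+tv$ is negligibly close to $\mathcal V$ and the right side of (7) is $\prec nz^2$. A Taylor expansion at $t=\pm\Delta/z$ and the hypothesis of the lemma then give $|\mathcal S(v)|\prec\Delta z$.

This applies to $v=u$ with $z=1$. It also applies to $v=v_+-v_-$ with $z=\sqrt\omega$. Indeed, $|tv|\le C\Delta\sqrt\omega=o(a)$, Bernstein's inequality gives $\sum_iv(x_i)^2\prec na^2\omega+\omega^2$, and $\omega\le na^2$. Thus

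$$
|\mathcal S(u)|\prec\Delta,\qquad|\mathcal S(v_+-v_-)|\prec\Delta\sqrt\omega.
$$

Next, there is a number $\mu$ such that

$$
\mathcal S(v)=\mu\int uv+O(n^{-10}\|v\|_\infty)\qquad\text{for all }v\in V_K.
$$

For $\overline u$ this is the first order condition, with $\mu=0$. For $\widehat u$ it is the Lagrange condition of (1), where Lemma 2.1 (i) lets us replace $f_u(x_i)$ by $p_u(x_i)$.

Taking $v=u$ gives $|\mu|\prec\Delta$. As $\|v_-\|_1\le C\ln n$, it follows that $|\mathcal S(v_-)|\prec\Delta$. Since $a\sqrt\omega\le Cn^\beta$, we conclude that

$$
a|\mathcal S(v_+)|\prec n^\beta\Delta. \tag{24}
$$

*Step 2: Removing the weight $u/p_u$.* Let

$$
\psi(y)=v_+(y)\Big[\frac{u(y)p_u(x)}{u(x)p_u(y)}-1\Big].
$$

Then

$$
\frac{p_u(x)}{u(x)}\mathcal S(v_+)=k_+*P_n(x)-k_+*p_u(x)+(P_n-P)\psi+\int\psi\,(f_0-p_u). \tag{25}
$$

On $I$ we have $|\ln b(y)-\ln b(x)|\le(R+1)|x-y|$. With (23), this shows that the bracket in $\psi$ is $O_\prec(a^{-1}(|x-y|+\sqrt\Omega\rho_n))$. Hence

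$$
a\|\psi\|_2\prec\sqrt d+\Omega\rho_n\prec n^{-\beta/2},\qquad a\|\psi\|_\infty\prec1+\Omega^{3/2}\rho_n.
$$

Since $\int_I(f_0-p_u)^2\prec a^2\rho_n^2$, the last term of (25) is $O_\prec(n^{-\beta/2}\rho_n)$. Apply (12) on $I$, with $N=\Omega d$, to the functions $u$ that exceed $a/2$ there. Using (8), we get

$$
|(P_n-P)\psi|\prec n^{-\beta/2}\sigma_n+\sigma_n^2(1+\Omega^{3/2}\rho_n)\prec n^{-\beta/2}\rho_n.
$$

*Step 3: Removing the kernel.* Write $p_u=f_1+2u_1h+h^2+n^{-20}$. Up to a negligible error,

$$
k_+*p_u(x)-p_u(x)=2\int v_+(y)\,(u_1(y)-u_1(x))\,h(y)\,dy+k_+*h^2(x)-h(x)^2.
$$

As $|v_+(y)(u_1(y)-u_1(x))|\le C1_I(y)$, (23) shows that this is $O_\prec(\sqrt d\,\rho_n+\Omega\rho_n^2)=O_\prec(n^{-\beta/2}\rho_n)$.

Finally, (22) with $k=k_+-S$ and $\lambda=\omega$ gives $|k_+*P_n(x)-\widetilde f(x)|\prec n^\beta\Delta$. Combining these bounds with (24) and (25) proves the bound at $x$.

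It remains to bound the integral. The quantity $\int\chi_R\widetilde f=P_n\Pi_\Omega\chi_R$ differs negligibly from one. Also $\int\chi_R\prec1$, and $\int(1-\chi_R)f_u\prec\rho_n^2$ by Lemma 2.1. So $|\int f_u-1|\prec\|f_u-\widetilde f\|_\infty+\rho_n^2$. ■

## F Proofs of Theorems 2.2 and 2.3

**Proof of Theorem 2.2.** (i) The Leibniz rule gives $\|f_0^{(\kappa)}\|_2\le C$. As in (10), $\|E\widetilde f-f_0\|_\infty\le C\Omega^{1/2-\kappa}$.

The summands of (2) have size and variance at most $C\Omega$. Bernstein's inequality on a fine grid of $[-n^2,n^2]$ gives $\|\widetilde f-E\widetilde f\|_\infty\le C\sigma_n\sqrt{\ln n}$ with probability $1-O(n^{-3})$. Together with Theorem 2.1 for $\delta<\alpha_1/4$, this gives

$$
\|\widehat f-f_0\|_\infty\le C\big(\sigma_n\sqrt{\ln n}+\Omega^{1/2-\kappa}\big)\quad\text{with probability }1-O(n^{-3}). \tag{26}
$$

Since $\widehat f\le C\Omega$ always, (4) follows.

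(ii) We use the usual bump construction. Let $w=(\ln n/n)^{1/(2\kappa)}$, and let $\psi\ne0$ be smooth, supported in $(0,1)$, with integral zero. For $0\le j<m=\lfloor1/w\rfloor$ put

$$
g_j(x)=\phi(x)+c_1w^{\kappa-1/2}\psi(x/w-j).
$$

The derivatives of the bump of order below $\kappa$ are bounded, and its $\kappa$th derivative is bounded in $L_2$. The chain rule, applied to $(g_j-\epsilon_0\phi)^{1/2}$, shows that $g_j\in\mathcal P$ for small $c_1$ and large $n$. Also $\|g_j-\phi\|_\infty=c_1\|\psi\|_\infty r_n$.

Let $L_j$ be the likelihood ratio of the sample under $g_j$ to that under $\phi$. Under $\phi$, $EL_jL_k=1$ for $j\ne k$ and $EL_j^2\le n^{Cc_1^2}$. For small $c_1$, the variance of $m^{-1}\sum_jL_j$ therefore tends to zero. Hence the total variation distance between the sample law under $\phi$ and the mixture of the sample laws under the $g_j$ tends to zero.

An estimator with maximal risk below $c_1\|\psi\|_\infty r_n/10$ would distinguish them with both error probabilities at most $1/5$. This is impossible.

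(iii) Convolving $f_0$ with a Schwartz kernel as in Lemma A.1 (i) gives $f^\circ\in\mathcal B(\Omega)$ with $\|f_0-f^\circ\|_\infty\le C\Omega^{-\kappa}$ and $\|f_0-f^\circ\|_1\le C$. Since $\int_{-n}^n|S|\le C\ln n$, we get $\|S*f_0-f_0\|_\infty\le C\Omega^{-\kappa}\ln n+C/n$. Now argue as in (i), with $\delta$ arbitrarily small. ■

**Proof of Theorem 2.3.** Let $F_n$ and $F$ be the empirical and true distribution functions. By Komlós, Major, and Tusnády (1975), on a suitable probability space there is a Brownian bridge $B$ with

$$
\Pr\big(\|\sqrt n(F_n-F)-B\circ F\|_\infty>n^{-1/2}(C\ln n+t)\big)\le Ce^{-ct}.
$$

Write $B(F(y))=\int_{-\infty}^y\sqrt{f_0}\,d\mathbb W-F(y)\xi$, where $d\mathbb W$ is white noise and $\xi=\int\sqrt{f_0}\,d\mathbb W$. The function $S(x-\cdot)\chi_R$ has total variation $\prec\Omega\le\sqrt n$. Integration by parts gives, uniformly in $x$,

$$
\sqrt n(\widetilde f-E\widetilde f)(x)=\int S(x-y)\chi_R(y)\sqrt{f_0(y)}\,d\mathbb W(y)-\xi\,S*(\chi_Rf_0)(x)+O_\prec(1).
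$$

The middle term is $O_\prec(1)$, because $\chi_Rf_0$ and its derivative are bounded in $L_2$.

Now replace $\chi_R(y)\sqrt{f_0(y)}$ by $\sqrt{f_0(x)}$ in the integral. Since $\sqrt{f_0}$ is bounded and Lipschitz, the error is a Gaussian process with bounded variance. Its increments have standard deviation at most $n|x-x'|$. By the inequalities of Dudley and Borell, it is $O_\prec(1)$ on $[-n,n]$.

Define $Z(\Omega x)=\sqrt{\pi/\Omega}\int S(x-y)\,d\mathbb W(y)$. This process has covariance $\sin t/t$, and

$$
\sup_{|x|\le n}\Big|\sqrt{\pi n/\Omega}\,(\widetilde f-E\widetilde f)(x)-\sqrt{f_0(x)}\,Z(\Omega x)\Big|\prec\Omega^{-1/2}. \tag{27}
$$

If $K^\kappa/(n\ln n)\to\infty$, both the bias and $\widehat f-\widetilde f$ are $o_p(\sigma_n/\sqrt{\ln n})$, uniformly in $x$. The normal limit follows.

For (5) we use the following classical result (Leadbetter, Lindgren, and Rootzén (1983, Chapters 8 and 11)). Suppose a centered stationary Gaussian process has covariance $1-\lambda t^2/2+o(t^2)$ at zero and $o(1/\ln t)$ at infinity. Then, as $T\to\infty$,

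$$
\Pr\Big(\sup_{[0,T]}Z^2\le\ln(\lambda T^2/\pi^2)+2t\Big)\to\exp(-e^{-t}). \tag{28}
$$

Here $\lambda=1/3$ and $T=\Omega|I|$. By (26), $\widehat f/f_0=1+O_p(n^{-c})$ on $I$, and (5) follows. This last step follows the method of Bickel and Rosenblatt (1973). ■

## G Proof of Theorem 3.1

(i) The condition on $\alpha_1$ gives $\Omega^{-\kappa}\le n^{-c}\sigma_n$, and under the null the two sinc estimators have the same mean. Apply Theorem 2.1 and (27) to both samples. Outside $[-n,n]$ the sinc estimators are $O(1/n)$. Hence, with probability tending to one, $\widehat\tau$ is within $n^{-c}$ of a copy of

$$
Y=\sup_{|x|\le n}\sqrt{2f_0(x)}\,|Z(\Omega x)|.
$$

By (26) and (28), the same is true of the variable in (9).

We claim that $\sup_t\Pr(|Y-t|\le2n^{-c})\to0$. Restricting $x$ to a grid of mesh $1/n$ changes $Y$ by $O_p(n^{-1/2})$. By (28), with probability tending to one, $Y\ge c\sqrt{\ln n}$ and $\sup_{|x|\le n}|Z(\Omega x)|\le C\sqrt{\ln n}$. We may therefore drop the grid points where $f_0$ is below a small constant.

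What remains is the maximum of $p=O(n^2)$ jointly Gaussian centered variables, with variances bounded above and away from zero. Such a maximum falls in any interval of length $2\varepsilon$ with probability at most $C\varepsilon\sqrt{1\vee\ln(p/\varepsilon)}$ (Chernozhukov, Chetverikov, and Kato (2015)). This proves the claim.

Fix a small $\eta>0$. With probability tending to one, $\widehat C_\alpha$ lies within $n^{-c}$ of the interval between the $1-\alpha-\eta$ and $1-\alpha+\eta$ quantiles of $Y$. By the claim, the rejection probability is within $\eta+o(1)$ of $\alpha$.

(ii) Here $r_n\asymp\sigma_n\sqrt{\ln n}$. By (26) and (28), with probability tending to one uniformly, both estimation errors are $O(r_n)$ and $\widehat C_\alpha=O(\sqrt{\ln n})$. The test then rejects whenever $\|f_0-g_0\|_\infty/r_n$ exceeds a large constant.

(iii) Let the first density be $\phi$, and let the second be either $\phi$ or one of the bump densities in the proof of Theorem 2.2 (ii). The total variation bound there shows that the average power over these alternatives is at most $\alpha+o(1)$. ■
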